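# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Cho and Yao proved that an inertial subgradient extragradient algorithm with non-monotonic step sizes converges in norm to a common solution, assumed to exist, of an equilibrium problem and a fixed point problem in a real Hilbert space. The bifunction is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in its second variable. The mapping $S$ is quasi-nonexpansive, with $I-S$ demiclosed at zero. This paper gives a short, self-contained proof of their theorem under the same hypotheses. The proof rests on one recursion for the unsquared distance to the limit. It needs no preliminary proof of boundedness, no auxiliary lemma on real sequences, and no division into cases. Their two theorems for demicontractive mappings follow in the same way, one of them after a necessary correction to its parameter condition. Linear convergence for strongly pseudomonotone bifunctions and small inertia, and an application to variational inequalities, are also treated.

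**Keywords.** Equilibrium problem; Fixed point problem; Quasi-nonexpansive mapping; Strong convergence; Subgradient extragradient method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$, and let $f:\mathscr H\times\mathscr H\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem of Blum and Oettli [1] reads:
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$
Write $\mathrm{EP}(f)$ for its set of solutions and $\mathrm F(S)$ for the set of fixed points of a mapping $S:\mathscr H\to\mathscr H$. This paper deals with the combined problem
$$\text{find } x^*\in\Omega:=\mathrm{EP}(f)\cap \mathrm F(S). \tag{EPFPP}$$

The extragradient method of Quoc, Muu and Nguyen [2] treats (EP) by solving two convex programs over $C$ per iteration. Following Censor, Gibali and Reich [3], the second program can be posed over a half-space. Convergence in norm is usually enforced by a Halpern or viscosity step [4, 5]. Tan, Cho and Yao [6] combined these devices with inertia and an adaptive non-monotonic step size. Their main theorem [6, Theorem 3.1] states that the resulting algorithm converges strongly to a solution of (EPFPP) under Conditions (C1)–(C6) of Section 3.

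The proof in [6] has four parts. It shows that the iterates are bounded. It then derives one recursion for the squared distance to control the residuals, and a second one to fit Xu's lemma [7]. Finally, it treats separately the cases in which the distance is and is not eventually nonincreasing, the latter by Maingé's lemma [8].

Several shorter presentations of such arguments are known. The lemma of Saejung and Yotkaew [9] absorbs the two cases into a statement on real sequences. This is the simplest route known to us, but it leaves the first three parts in place; see, e.g., Tan, Liu and Qin [10]. Short deductions can also be made from general theorems on strongly quasi-nonexpansive sequences of mappings [11, 12], as in Aoyama [13]. The work then lies in the theorem quoted. A recent treatment of Halpern's iteration in $\mathbb R^n$ by Barros et al. [14] uses another auxiliary lemma on real sequences.

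In this paper, we estimate the distance $d_n$ from the $n$th iterate to the expected limit without squaring it. A three-line computation gives
$$d_{n+1}\le(1-2\kappa\gamma_n)d_n+\gamma_n\langle u,e_n\rangle+\varepsilon_n,$$
where $\kappa>0$ and $u$ are fixed, $\|e_n\|\le1$, and $\varepsilon_n=o(\gamma_n)$. The last two terms are controlled without any bound on the iterates. Hence the iterates are automatically bounded along the indices where $d_n$ fails to shrink by the factor $1-\kappa\gamma_n$, and no other indices have to be examined. Along these indices the same computation forces the residuals to vanish, and one weak limit finishes the proof. The boundedness step, both squared recursions, and the lemmas of [7, 8, 9] are no longer needed.

Some ingredients are not ours. Examining the indices at which the distance fails to decrease is the idea behind [8, 9]. The alternative between lying in a small ball and making definite progress is familiar from the subgradient method [15]. Lemmas 3.1 and 3.2 are essentially the lemmas with the same numbers in [6], reproved more briefly. Lemma 3.3 is a version of the strong quasi-nonexpansiveness and demiclosedness properties used in [11, 12, 13].

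Section 2 collects definitions and elementary facts. Section 3.1 contains the complete proof of the main theorem. Sections 3.2 and 3.3 treat the other three theorems of [6], Section 4 treats variational inequalities, and Section 5 concludes.

## 2. PRELIMINARIES

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. For $x,y\in\mathscr H$ and $s\in\mathbb R$,
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2. \tag{2.1}$$

Let $K\subset\mathscr H$ be nonempty, closed and convex, and let $g:\mathscr H\to\mathbb R$ be convex. If $z$ minimizes $g+\frac12\|\cdot-w\|^2$ over $K$, then
$$\langle w-z,x-z\rangle\le g(x)-g(z),\quad\forall x\in K. \tag{2.2}$$
To see this, compare the values at $z$ and $z+s(x-z)$, use convexity, divide by $s$, and let $s\downarrow0$. For $g=0$, (2.2) is the usual inequality for the metric projection $z=P_Kw$. The mapping $P_K$ is nonexpansive.

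**Definition 2.1.** The bifunction $f$ is

(i) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

(ii) *$\sigma$-strongly pseudomonotone* on $C$, where $\sigma>0$, if $f(x,y)\ge0$ implies $f(y,x)\le-\sigma\|x-y\|^2$ for $x,y\in C$;

(iii) *of Lipschitz type* if there are $c_1,c_2>0$ such that
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathscr H.$$

**Definition 2.2.** Let $\mathrm F(S)\neq\emptyset$ and $0\le\tau<1$. The mapping $S$ is *$\tau$-demicontractive* if
$$\|Sx-q\|^2\le\|x-q\|^2+\tau\|Sx-x\|^2,\quad\forall x\in\mathscr H, \tag{2.3}$$
for every $q\in\mathrm F(S)$. It is *quasi-nonexpansive* if this holds with $\tau=0$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup q$ and $Sx_n-x_n\to0$ imply $q\in\mathrm F(S)$.

## 3. MAIN RESULTS

The assumptions of [6] on the bifunction are as follows.

(A1) $f$ is pseudomonotone on $C$, and $f(x,x)=0$ for $x\in C$.

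(A2) $f$ is of Lipschitz type.

(A3) For each $x\in\mathscr H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathscr H$. Its subdifferential at $y$ is written $\partial_2f(x,y)$.

(A4) If $x_n\rightharpoonup x\in\mathscr H$ and $y_n\rightharpoonup y\in C$, then $f(x_n,y_n)\to f(x,y)$.

### 3.1. Algorithm 3.1 and its convergence analysis

The main theorem has the following hypotheses.

(C1) $\Omega\ne\emptyset$.

(C2) $f$ satisfies (A1)–(A4).

(C3) $S$ is quasi-nonexpansive and $I-S$ is demiclosed at zero.

(C4) $\varphi:\mathscr H\to\mathscr H$ is Lipschitz continuous with constant $\rho\in[0,1)$.

(C5) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$; $\ \varepsilon_n\ge0$ and $\varepsilon_n/\alpha_n\to0$; $\ \xi_n\ge1$ and $\sum(\xi_n-1)<\infty$.

(C6) $0<a<\beta_n<b<1$ for some constants $a,b$.

---

**Algorithm 3.1** ([6])

**Initialization:** Choose $\theta>0$, $\lambda_1>0$, $\mu\in(0,1)$, $\delta\in(0,2/(1+\mu))$ and $x_0,x_1\in\mathscr H$. For $n\ge1$, perform the following steps.

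**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise.

**Step 2.** Put $y_n=\arg\min_{y\in C}\{\lambda_nf(w_n,y)+\frac12\|y-w_n\|^2\}$.

**Step 3.** Take $v_n\in\partial_2f(w_n,y_n)$ such that
$$T_n:=\{x\in\mathscr H:\langle w_n-\lambda_nv_n-y_n,x-y_n\rangle\le0\}\supset C,$$
and put $z_n=\arg\min_{y\in T_n}\{\delta\lambda_nf(y_n,y)+\frac12\|y-w_n\|^2\}$. With
$$R_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad D_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),$$
put
$$\lambda_{n+1}=\begin{cases}\min\{\mu R_n/(2D_n),\ \xi_n\lambda_n\},& D_n>0,\\ \xi_n\lambda_n,& D_n\le0.\end{cases} \tag{3.1}$$

**Step 4.** Put $t_n=\alpha_n\varphi(x_n)+(1-\alpha_n)z_n$ and $x_{n+1}=\beta_nz_n+(1-\beta_n)St_n$.

---

**Remark 3.1.** We have made explicit three conventions on which the proof in [6] also relies.

(i) The subgradient $v_n$ is the one supplied by the optimality condition for $y_n$, which says exactly that $C\subset T_n$; compare [6, Remark 3.2(iii)].

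(ii) The inequality $\xi_n\ge1$ is used in [6] to bound $\lambda_n$ from below.

(iii) The bound $b<1$ is strict. This is necessary: for $C=\mathscr H$, $f=0$, $S=0$ and $\varepsilon_n=0$, the iteration is $x_{n+1}=\beta_nx_n$.

Convergence concerns infinite runs, so we omit the stopping test of [6].

**Remark 3.2.** We recall why $\Omega$ is closed and convex. The set $\mathrm F(S)$ consists of all $q$ satisfying (2.3), as one sees by taking $x=q$, and each of these inequalities is affine in $q$. Moreover,
$$\mathrm{EP}(f)=\{q\in C:f(y,q)\le0,\ \forall y\in C\},$$
and the set on the right is closed and convex by (A3) and (A4). The inclusion $\subset$ is (A1). The converse is Minty's argument: for $q$ in the right-hand set, $y\in C$ and $y_s=q+s(y-q)$ with $0<s<1$, convexity gives $0=f(y_s,y_s)\le sf(y_s,y)$. Dividing by $s$ and letting $s\downarrow0$ gives $f(q,y)\ge0$.

Thus $P_\Omega\circ\varphi$ is a well-defined contraction and has a unique fixed point.

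The first two lemmas use only (A2), (A3) and the conditions on $\xi_n$. They hold for any choice of the points $w_n$.

**Lemma 3.1.** *The sequence $\{\lambda_n\}$ converges to some $\lambda^*>0$.*

*Proof.* The sequence $\lambda_{n+1}/(\xi_1\cdots\xi_n)$ is positive and nonincreasing, and $\prod\xi_n$ converges. Hence $\{\lambda_n\}$ converges. By (A2), $D_n\le cR_n$ with $c=\max\{c_1,c_2\}$, so $\lambda_n\ge\min\{\lambda_1,\mu/(2c)\}$ by induction. $\square$

It follows that
$$\delta_n:=1-|1-\delta|-\delta\mu\frac{\lambda_n}{\lambda_{n+1}}\ \longrightarrow\ \delta^*:=\min\{\delta,2-\delta\}-\delta\mu>0.$$

**Lemma 3.2.** *For every $p\in C$ and $n\ge1$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\delta_nR_n+2\delta\lambda_nf(y_n,p). \tag{3.2}$$

*Proof.* The definitions of $T_n$ and $v_n$ give
$$\langle w_n-y_n,x-y_n\rangle\le\lambda_n\langle v_n,x-y_n\rangle\le\lambda_n\big(f(w_n,x)-f(w_n,y_n)\big),\quad\forall x\in T_n. \tag{3.3}$$
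Put $h_n=\langle w_n-y_n,z_n-y_n\rangle$. Taking $x=z_n$ yields $-\lambda_nf(y_n,z_n)\le\lambda_nD_n-h_n$. Since $p\in T_n$, (2.2) gives
$$\begin{aligned}\|z_n-p\|^2-\|w_n-p\|^2&=2\langle w_n-z_n,p-z_n\rangle-\|w_n-z_n\|^2\\&\le2\delta\lambda_n\big(f(y_n,p)-f(y_n,z_n)\big)-(R_n-2h_n)\\&\le2\delta\lambda_nf(y_n,p)+2\delta\lambda_nD_n+2(1-\delta)h_n-R_n.\end{aligned}$$
Now use $2|h_n|\le R_n$ and, from (3.1), $2D_n\le\mu R_n/\lambda_{n+1}$. $\square$

**Lemma 3.3.** *Assume (C2) and (C5), and let $p\in\mathrm{EP}(f)$.*

*(i) $\|z_n-p\|\le\|x_n-p\|+\varepsilon_n$ for all large $n$.*

*(ii) Suppose that, along an infinite set of indices, $x_n\rightharpoonup q$ and the distances $\|x_n-p\|$ and $\|z_n-p\|$ have the same limit. Then $z_n\rightharpoonup q$ along this set, and $q\in\mathrm{EP}(f)$.*

*Proof.* We have $\|w_n-x_n\|\le\varepsilon_n\to0$ by Step 1, and $f(y_n,p)\le0$ by (A1). As $\delta_n\to\delta^*>0$, (3.2) gives (i). In the situation of (ii), it gives $R_n\to0$. So $w_n$, $y_n$ and $z_n$ converge weakly to $q$, and $q\in C$ because $y_n\in C$. For $x\in C$, passing to the limit in (3.3) by (A4) yields $0\le\lambda^*f(q,x)$. $\square$

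**Theorem 3.1** ([6, Theorem 3.1]). *Under Conditions (C1)–(C6), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the point $p=P_\Omega(\varphi(p))$.*

*Proof.* Put
$$d_n=\|x_n-p\|,\qquad u=\varphi(p)-p,\qquad\gamma_n=\alpha_n(1-\beta_n),\qquad\kappa=\frac{1-\rho}{2}.$$
Then $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\varepsilon_n/\gamma_n\to0$. Let $e_n=(t_n-p)/\|t_n-p\|$, with $e_n=0$ if $t_n=p$. We have $\|St_n-p\|\le\|t_n-p\|=\langle t_n-p,e_n\rangle$ and
$$t_n-p=(1-\alpha_n)(z_n-p)+\alpha_n\big(\varphi(x_n)-\varphi(p)\big)+\alpha_nu.$$
Together with Lemma 3.3(i), this gives, for all large $n$,
$$\begin{aligned}d_{n+1}&\le\beta_n\|z_n-p\|+(1-\beta_n)\langle t_n-p,e_n\rangle\\&\le(1-\gamma_n)\|z_n-p\|+\gamma_n\big(\rho d_n+\langle u,e_n\rangle\big)\\&\le(1-2\kappa\gamma_n)d_n+\gamma_n\langle u,e_n\rangle+\varepsilon_n.\end{aligned} \tag{3.4}$$

**Claim.** *For each $r>0$, we have $d_{n+1}\le\max\{r,(1-\kappa\gamma_n)d_n\}$ for all large $n$.*

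Suppose that this inequality fails on an infinite set $J$. For large $n\in J$, comparing $d_{n+1}>(1-\kappa\gamma_n)d_n$ with (3.4) gives
$$\kappa d_n\le\langle u,e_n\rangle+\varepsilon_n/\gamma_n. \tag{3.5}$$
The right side is bounded. After shrinking $J$, we may therefore assume that $x_n\rightharpoonup q$ and $d_n\to d$. Here and in the rest of the proof of the Claim, limits are taken along $J$.

Every member of (3.4) lies between $(1-\kappa\gamma_n)d_n$ and the last member, so every member tends to $d$. Hence $d_{n+1}\to d$, which shows that $d\ge r$, and $\|z_n-p\|\to d$. By Lemma 3.3(ii), $z_n\rightharpoonup q\in\mathrm{EP}(f)$. Since $t_n-z_n=\alpha_n(\varphi(x_n)-z_n)\to0$, also $t_n\rightharpoonup q$ and $\|t_n-p\|\to d$. By (2.1) and (C3),
$$a(1-b)\|St_n-z_n\|^2\le\beta_n\|z_n-p\|^2+(1-\beta_n)\|t_n-p\|^2-d_{n+1}^2\to0.$$
Thus $St_n-t_n\to0$, and demiclosedness gives $q\in\Omega$. Finally, $e_n\rightharpoonup(q-p)/d$, so (3.5) and the projection inequality for $p=P_\Omega(\varphi(p))$ yield
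$$0<\kappa d^2\le\langle\varphi(p)-p,q-p\rangle\le0.$$
This contradiction proves the Claim.

If the inequality of the Claim holds for $n\ge N$, then by induction
$$d_{n+1}\le\max\Big\{r,\ d_N\prod_{j=N}^n(1-\kappa\gamma_j)\Big\},\quad\forall n\ge N.$$
The product tends to zero because $\sum\gamma_j=\infty$. So $d_n\le r$ for all large $n$, and $r>0$ was arbitrary. $\square$

### 3.2. Algorithms 3.2 and 3.3 and their convergence analysis

In this subsection, (C3) and (C6) are replaced by the following conditions.

(C7) $S$ is $\tau$-demicontractive and $I-S$ is demiclosed at zero.

(C8′) $0<\liminf\beta_n\le\limsup\beta_n<1-\tau$.

**Algorithm 3.2** ([6]). Perform Steps 1–3 of Algorithm 3.1, and put
$$\hat z_n=(1-\beta_n)z_n+\beta_nSz_n,\qquad x_{n+1}=\alpha_n\varphi(x_n)+(1-\alpha_n)\hat z_n.$$

**Theorem 3.2.** *Under Conditions (C1), (C2), (C4), (C5), (C7) and (C8′), the sequence $\{x_n\}$ of Algorithm 3.2 converges in norm to $p=P_\Omega(\varphi(p))$.*

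*Proof.* For large $n$, (2.1) and (2.3) give
$$\|\hat z_n-p\|^2\le\|z_n-p\|^2-\beta_n(1-\tau-\beta_n)\|Sz_n-z_n\|^2, \tag{3.6}$$
so $\|\hat z_n-p\|\le\|z_n-p\|\le d_n+\varepsilon_n$. Keep $d_n$, $u$ and $\kappa$ as before. Put $\gamma_n=\alpha_n$ and $e_n=(x_{n+1}-p)/d_{n+1}$, with $e_n=0$ if $d_{n+1}=0$. Then the last two lines of (3.4), with $\hat z_n$ in place of $z_n$, bound $d_{n+1}=\langle x_{n+1}-p,e_n\rangle$.

It again suffices to prove the Claim. If it fails, we obtain as before an infinite set along which (3.5) holds, $x_n\rightharpoonup q$, and $d_n$, $d_{n+1}$ and $\|\hat z_n-p\|$ tend to some $d\ge r$. Then $\|z_n-p\|\to d$ as well. Lemma 3.3(ii) gives $z_n\rightharpoonup q\in\mathrm{EP}(f)$, and (3.6) gives $Sz_n-z_n\to0$. Hence $q\in\Omega$ and $x_{n+1}-z_n\to0$. So $e_n\rightharpoonup(q-p)/d$, and (3.5) yields the same contradiction. $\square$

**Remark 3.3.** In [6, Theorem 3.2], only $0<a<\beta_n<1-\tau$ is assumed in place of (C8′). In that form the statement is false.

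Take $\mathscr H=C=\mathbb R$, $f=0$, $Sx=-x$, $\tau=0$, $\varphi\equiv1$, $\varepsilon_n=0$ and $x_0=x_1=-1$. Let $\beta_n=1-10^{-n}$. Let $\alpha_n=1/(n+1)$ for odd $n$ and $\alpha_n=10^{-n}$ for even $n$. Then $\Omega=\{0\}$ and $z_n=x_n$. The numbers $s_n=(-1)^nx_n$ lie in $[-1,1]$ and satisfy
$$s_{n+1}=(-1)^{n+1}\alpha_n+(1-\alpha_n)(1-2\cdot10^{-n})s_n\ge s_n-4\cdot10^{-n}.$$
Since $s_1=1$, we get $|x_n|\ge5/9$ for all $n$. The example adapts the known fact that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not suffice for Halpern's iteration with a general nonexpansive mapping; see Suzuki [16].

**Algorithm 3.3** ([6]). Perform Steps 1–3 of Algorithm 3.1, and put $x_{n+1}=(1-\alpha_n-\beta_n)z_n+\beta_nSz_n$.

**Theorem 3.3.** *Under Conditions (C1), (C2), (C5), (C7) and (C8′), the sequence $\{x_n\}$ of Algorithm 3.3 converges in norm to $P_\Omega(0)$.*

*Proof.* This is Algorithm 3.2 with $\varphi=0$ and with $\beta_n/(1-\alpha_n)$ in place of $\beta_n$. The new coefficients still satisfy (C8′). $\square$

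The hypothesis $0<a<\beta_n<b\le(1-\tau)(1-\alpha_n)$ of [6, Theorem 3.3] implies (C8′), so that theorem is recovered in full.

### 3.3. Algorithm 3.4 and its linear convergence

**Algorithm 3.4** ([6]). Put $w_n=x_n+\theta(x_n-x_{n-1})$, perform Steps 2 and 3 of Algorithm 3.1, and put $x_{n+1}=z_n$.

**Theorem 3.4.** *Let $f$ be $\sigma$-strongly pseudomonotone on $C$ and satisfy (A2) and (A3). Let $p\in\mathrm{EP}(f)$, and let $\{\xi_n\}$ be as in (C5). If*
$$0<4\theta<\Big(\frac1{\delta^*}+\frac1{2\delta\lambda^*\sigma}\Big)^{-1}, \tag{3.7}$$
*then the sequence $\{x_n\}$ of Algorithm 3.4 satisfies $\|x_n-p\|=O\big((1-4\theta^2)^{n/2}\big)$.*

*Proof.* Put $d_n=\|x_n-p\|$, and note that $4\theta<\delta^*<1$. For large $n$, the Cauchy–Schwarz inequality and (3.7) give
$$4\theta\|w_n-p\|^2\le4\theta\big(\|w_n-y_n\|+\|y_n-p\|\big)^2\le\delta_n\|w_n-y_n\|^2+2\delta\lambda_n\sigma\|y_n-p\|^2.$$
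Since $f(y_n,p)\le-\sigma\|y_n-p\|^2$, (3.2) yields $d_{n+1}^2\le(1-4\theta)\|w_n-p\|^2$. Hence
$$d_{n+1}\le(1-2\theta)\big((1+\theta)d_n+\theta d_{n-1}\big)\le(1-4\theta^2)\max\{d_n,d_{n-1}\},$$
and induction finishes the proof. $\square$

**Remark 3.4.** This contains [6, Theorem 3.4], where (A3) and the existence of $p$ are implicit. There it is assumed that $0<\theta\le\eta\phi/(\eta\phi+2\eta+\phi)$, with $\gamma\in(0,1)$, $\chi=\min\{\gamma\delta^*/2,\delta\lambda^*\sigma\}$, $\eta=1-\chi$ and $\phi=\chi(1-\gamma)$. Then $\theta<\phi/2$, and so
$$4\theta\Big(\frac1{\delta^*}+\frac1{2\delta\lambda^*\sigma}\Big)<2\chi(1-\gamma)\cdot\frac{1+\gamma}{2\chi}<1.$$

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEMS

Let $A:\mathscr H\to\mathscr H$ and $f(x,y)=\langle Ax,y-x\rangle$. Then (EP) is the variational inequality for $A$ on $C$, and Steps 2 and 3 become
$$y_n=P_C(w_n-\lambda_nAw_n),\qquad v_n=Aw_n,\qquad z_n=P_{T_n}(w_n-\delta\lambda_nAy_n).$$
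In infinite dimensions, (A4) can fail for this bifunction, even when $A=I$. The counterpart of [6, Corollary 4.1] therefore needs a short additional argument.

**Corollary 4.1.** *Theorems 3.1–3.3 hold for $f(x,y)=\langle Ax,y-x\rangle$ when (C2) is replaced by the assumption that $A$ is Lipschitz continuous on $\mathscr H$ and sequentially weakly continuous on $C$, and that $f$ is pseudomonotone on $C$.*

*Proof.* Assumptions (A1) and (A3) are clear. Assumption (A2) follows from $f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle$. We used (A4) only in Remark 3.2, where norm continuity suffices, and in the last sentence of the proof of Lemma 3.3.

At that point $y_n\rightharpoonup q\in C$ and $w_n-y_n\to0$. Fix $x\in C$. By (3.3) and Lipschitz continuity, $\liminf\langle Ay_n,x-y_n\rangle\ge0$. Suppose that $\langle Aq,x-q\rangle<0$. For a small $s\in(0,1)$, the point $m=q+s(x-q)\in C$ satisfies $\langle Am,m-q\rangle<0$. For large $n$ we then have $\langle Am,m-y_n\rangle<0$, and pseudomonotonicity gives $\langle Ay_n,m-y_n\rangle<0$. Therefore
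$$\langle Ay_n,x-y_n\rangle<\langle Ay_n,x-m\rangle\to(1-s)\langle Aq,x-q\rangle<0,$$
a contradiction. Hence $q\in\mathrm{EP}(f)$. $\square$

## 5. CONCLUSIONS

We proved the main strong convergence theorem of Tan, Cho and Yao under its original hypotheses. Beyond the basic properties of the extragradient step, the proof uses only the chain of inequalities (3.4) and one weakly convergent subsequence. The same argument covers their two algorithms for demicontractive mappings, provided that the relaxation parameters stay away from both ends of their admissible interval. Their linear convergence theorem follows from the extragradient estimate by the Cauchy–Schwarz and triangle inequalities.
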